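# What Width Remembers: A Cascade of Memory Transitions Between the Lazy and Rich Scalings

Claude

*Autonomous unpublished manuscript*

## Abstract

Catastrophic forgetting is measured on outputs, which cannot tell whether an old task has left the weights or is merely no longer expressed. We determine how much of its past a network of width $N$ retains for every feature learning strength $\gamma_0=N^{-\alpha}$ with $0<\alpha<1/2$, the range between the neural tangent and maximal update parameterizations. We consider Gaussian-initialized perceptrons with at least two hidden layers and an analytic activation such as tanh or GELU. They are trained by gradient flow on a fixed number of tasks over $P$ generic inputs. An observer knows the inputs and the initialization, and reads the final weights with fixed noise.

All these scalings have the same limiting outputs, but their memories differ. The weights linearly encode the iterated integrals of the training residuals, and those of order $j$ become readable when $\alpha$ falls below $1/(2j)$. Given sufficiently many tasks, the number of distinguishable training histories is $N^{C(\alpha)+o(1)}$, where
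$$C(\alpha)=\sum_{j\ge1}M_j(P)\left(\tfrac12-j\alpha\right)_+$$
and $M_j(P)$ are Witt's numbers. The number of successively overwritten tasks whose labels are locally recoverable is exponential in $1/\alpha$. With a single tanh hidden layer it is at most polynomial.

## 1. Introduction

A network trained on a sequence of tasks usually loses accuracy on the earlier ones (McCloskey & Cohen, 1989). Whether scale cures this *catastrophic forgetting* (CF) has been disputed (Mirzadeh et al., 2022; Wenger et al., 2023). Graldi et al. (2025) traced the disagreement to the degree of feature learning $\gamma_0$. In their experiments, width reduces CF under the Neural Tangent Parameterization (NTP), where $\gamma_0=N^{-1/2}$. It does not do so under the Maximal Update Parameterization ($\mu$P) with $\gamma_0=1$.

These findings concern predictions. A second question is whether the old task can still be recovered from the weights. If it can, forgetting is a problem of access. If it cannot, no later procedure can repair the loss without new information. *How much of the past do the weights retain, and how does this depend on width, depth and feature learning?*

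We answer this for deep nonlinear networks along the family $\gamma_0=N^{-\alpha}$, $0<\alpha<1/2$, as $N\to\infty$ with the inputs and the number of tasks fixed. The classification of Yang & Hu (2021) places the whole family in the kernel regime. We show that it contains infinitely many memory regimes, which accumulate at $\mu$P. Within this family, *a lazier scaling retains strictly less*.

### Contributions and Paper Structure

All results assume the setting of Section 3: gradient flow, an analytic activation, inputs that are pairwise neither parallel nor orthogonal, and noisy access to the weights with known inputs and initialization.

- In Section 4, we show that a network with at least two hidden layers linearly encodes a truncation of the *signature* of its residual path. The first transition is at $\alpha=1/4$. Above it, overwritten tasks leave no detectable trace.
- In Section 5, we compute the exact exponent of the number of distinguishable histories. It is the same for all such depths, activations and inputs. Long enough sequences of randomly labelled tasks attain it.
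- In Section 6, we show that $e^{\Theta(1/\alpha)}$ overwritten tasks are locally recoverable. A tanh network with one hidden layer allows only polynomially many in $1/\alpha$.

The proofs are in the appendices.

## 2. Related Work

**Forgetting and Recoverability.** Theories of CF usually bound the loss on old tasks, in linear and kernel models (Doan et al., 2021; Evron et al., 2022) and more recently in homogeneous networks (Schliserman et al., 2026). Graldi et al. (2025) extend the mean field theory of Bordelon & Pehlevan (2022) to task sequences with one hidden layer, and expand CF to second order in $\gamma_0$ for linear activations.

Apparently forgotten knowledge often survives (Davari et al., 2022; Palit et al., 2026), and training order can be read from activations (Krasheninnikov et al., 2025). Loo et al. (2024) prove that initial and final weights reveal the training set in the kernel limit. Their argument uses the net integrated residuals, which form the first level of our hierarchy. Measuring memory through an ideal observer of the weights is standard in theoretical neuroscience (Benna & Fusi, 2016).

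**Scaling Limits and Signatures.** Expansions around the kernel limit are well developed (Huang & Yau, 2020). The breakpoints $\alpha=1/(2j)$ already occur in the expansion of shallow network outputs on one task by Yu & Spiliopoulos (2021). Dherin (2023) connects sequential training to Lie brackets.

The expansion of a controlled differential equation in iterated integrals is due to Chen (1957) and Fliess (1981). Generic or random vector fields are known to have many independent brackets and to encode signatures (Cuchiero et al., 2020; Cirone et al., 2023). Here the vector fields are gradients of one network and share all their weights. Our main step is to show that two hidden layers make their iterated derivatives linearly independent at every order. Améndola et al. (2019) study the dimensions of families of signatures, a question we also meet in Appendix C.

## 3. Methodology

We use the perceptron of Graldi et al. (2025) with $L$ hidden layers of width $N$. For inputs $x_1,\dots,x_P\in\mathbb R^D$ with $P\ge2$,
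$$h^1_\mu=\frac{W^0x_\mu}{\sqrt D},\qquad h^{\ell+1}_\mu=\frac{W^\ell\phi(h^\ell_\mu)}{\sqrt N},\qquad f_\mu=\frac{\Psi_\mu}{\gamma_0N},\qquad \Psi_\mu=w^L\cdot\phi(h^L_\mu).$$
The vector $\theta$ collects all weights. Its initial value $\theta_0$ has independent standard Gaussian entries. We assume:

- **(A1)** No two inputs are parallel or orthogonal.
- **(A2)** The activation $\phi$ is not affine, and it extends holomorphically to a strip $|\operatorname{Im}z|<2s_0$ on which $\phi'$ is bounded.

Assumption (A2) covers tanh, erf, softplus, SiLU and GELU. It excludes ReLU.

Throughout, $\gamma_0=N^{-\alpha}$ with $0<\alpha<1/2$, and
$$k=k(\alpha)\text{ is the largest integer with }k\alpha<\tfrac12 .$$
Limits are taken as $N\to\infty$ with everything else fixed. "With high probability" (w.h.p.) refers to $\theta_0$.

### 3.1 Task Sequences

A *task* consists of a nonempty set $\mathcal B\subseteq\{1,\dots,P\}$, labels $y_\mu\in[-1,1]$ for $\mu\in\mathcal B$, and a duration in $(0,\infty]$. A *curriculum* is a sequence of $T$ tasks. Put $\Delta_\mu=y_\mu-f_\mu$ and $G_\mu=\nabla\Psi_\mu$. Gradient flow on the squared loss with learning rate $\gamma_0^2N$ is
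$$d\theta=\gamma_0\sum_\mu G_\mu(\theta)\,du^\mu,\qquad \dot u^\mu=\mathbf 1_{\mu\in\mathcal B}\,\Delta_\mu .\tag{1}$$
We call $u$, concatenated over the tasks, the *residual path*. The outputs obey $df=K(\theta)\,du$, where $K_{\mu\nu}(\theta)=G_\mu\cdot G_\nu/N$.

An *overwriting curriculum* trains every task to convergence on all $P$ inputs. It is specified by labels $y=(y_1,\dots,y_T)\in[-1,1]^{PT}$. Its final outputs on the inputs equal $y_T$, whatever came before.

For a word $I=i_1\cdots i_j$ over $\{1,\dots,P\}$, let
$$S^I=\int_{s_1<\dots<s_j}du^{i_1}_{s_1}\cdots du^{i_j}_{s_j}.$$
These numbers form the *signature* of $u$, and $j=|I|$ is the *level*. Level one records the net update on each input. Higher levels record how the updates were ordered.

### 3.2 Metrics

An observer knows the inputs and $\theta_0$. It sees $\theta_{\rm end}+\sigma\zeta$, where $\zeta$ is standard Gaussian and $\sigma>0$ is fixed. The noise models weights of fixed precision.

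**Decodable lists.** A list of curricula, which may depend on $N$, is *decodable* if the observer can identify a uniformly chosen member with probability tending to one.

**Memory horizon.** An overwriting curriculum $y\in(-1,1)^{PT}$ is *locally recoverable* if there are a fixed neighbourhood $O$ of $y$ and estimators $\hat y$ such that, for every $\varepsilon>0$,
$$\sup_{y'\in O}\ \mathbb P_{y'}\big(|\hat y-y'|>\varepsilon\mid\theta_0\big)\to0\quad\text{in probability.}$$
The *horizon* $H(\alpha)$ is the largest $T$ for which some $y$ is locally recoverable.

## 4. Deep Networks Store the Signature of Their Training

The kernel $K(\theta_0)$ converges to a deterministic positive definite matrix $K$. Let $\bar f$, $\bar u$ and $\bar S$ be the outputs, residual path and signature of the kernel dynamics $d\bar f=K\,d\bar u$, started at $\bar f=0$.

**Proposition 4.1.** *Let $L\ge1$. W.h.p., every task of infinite duration converges. Uniformly over curricula and time, $f\to\bar f$ and $S^I\to\bar S^I$ in probability, for each word $I$.*

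Thus the losses on old tasks have the same limit for every $\alpha$. The weights behave differently.

**Theorem 4.2 (Signature encoding).** *Let $L\ge2$. There are vectors $v_I$, depending only on $\theta_0$ and the inputs, with the following properties for every fixed $m$.*

1. *W.h.p., uniformly over curricula,*
$$\Big\|\theta_{\rm end}-\theta_0-\sum_{1\le|I|\le m}\gamma_0^{|I|}S^Iv_I\Big\|=O\big(\sqrt N\gamma_0^{m+1}\big).\tag{2}$$
2. *The Gram matrix $(v_I\cdot v_J/N)_{1\le|I|,|J|\le m}$ converges in probability to a deterministic positive definite matrix.*

*Consequently, a linear function of the observed weight change estimates each $S^I$ with $|I|\le k$, with error $O_{\mathbb P}(N^{|I|\alpha-1/2})$. Two curricula whose signatures agree up to level $k$ end at weights within distance $O(1)$.*

**Remarks.** Level $j$ has signal-to-noise ratio of order $N\gamma_0^{2j}$. Part 2 says that no combination of signature coordinates is lost to the architecture. It is where depth and nonlinearity are used.

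**Corollary 4.3 (The first transition).** *Let $L\ge2$.*

1. *If $\alpha>1/4$, any two curricula that end with the same task, trained to convergence on all inputs, satisfy $\|\theta_{\rm end}-\theta'_{\rm end}\|\to0$ in probability. Asymptotically, no test between them beats guessing.*
2. *If $\alpha<1/4$ and $y,y'\in[-1,1]^P$ are not parallel, the overwriting curricula $(y,y',0)$ and $(y',y,0)$ can be told apart with probability tending to one.*

## 5. An Exact Scaling Law for Memory

The coordinates of a signature satisfy algebraic relations. The number of independent coordinates at level $j$ is Witt's number
$$M_j(P)=\frac1j\sum_{i\mid j}\operatorname{M\ddot ob}(i)\,P^{j/i},$$
where $\operatorname{M\ddot ob}$ is the Möbius function. Put
$$d_k(P)=\sum_{j\le k}M_j(P),\qquad C(\alpha)=\sum_{j\ge1}M_j(P)\left(\tfrac12-j\alpha\right)_+ .$$

**Theorem 5.1 (Memory capacity).** *Let $L\ge2$ and $\varepsilon>0$.*

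1. *For any fixed $T$ and any list of at least $N^{C(\alpha)+\varepsilon}$ curricula, every observer identifies a uniformly chosen member with probability tending to zero.*
2. *If $T\ge d_k(P)$, a list of at most $N^{C(\alpha)-\varepsilon}$ overwriting curricula with independent uniform labels is decodable.*

The function $C$ is piecewise linear and strictly decreasing, with a kink at each $\alpha=1/(2j)$, $j\ge2$. As $\alpha\to0$, it grows as $P^{(1+o(1))/(2\alpha)}$.

| Range of $\alpha$ | Readable levels $k$ | New coordinates $M_k(P)$ | Total $d_k(30)$ |
|---|---|---|---|
| $[1/4,1/2)$ | 1 | $P$ | 30 |
| $[1/6,1/4)$ | 2 | $(P^2-P)/2$ | 465 |
| $[1/8,1/6)$ | 3 | $(P^3-P)/3$ | 9,455 |
| $[1/10,1/8)$ | 4 | $(P^4-P^2)/4$ | 211,730 |

**Remark on the endpoints.** Under NTP the weights move by $O_{\mathbb P}(1)$ in total, so no growing list is decodable. At the other end, (1) depends on $\gamma_0$ and the labels only through their product. Under $\mu$P, Theorem 5.1 therefore gives decodable lists of size $N^c$ for any $c$, once $T$ is large enough. These lists use labels that shrink with $N$.

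**Remark on precision.** The proofs use the noise only through the resolution $\sigma/\sqrt N$. With $\sigma=N^{-\beta}$, Theorem 5.1 holds with $1/2+\beta$ in place of $1/2$ in the definitions of $k$ and $C$.

## 6. How Many Overwritten Tasks Can Be Recovered

We next ask when all $PT$ real labels of an overwriting curriculum can be estimated.

**Theorem 6.1 (Memory horizon).** *Let $L\ge2$. If $T\le\lceil 2^{k/2}/(Pk)\rceil$, almost every overwriting curriculum is locally recoverable. If $PT>d_k(P)$, none is. Hence*
$$\frac{2^{k/2}}{Pk}\le H(\alpha)\le\frac{d_k(P)}P\le2P^{k-1}.$$
*In particular, $H(\alpha)=1$ for $\alpha\ge1/4$, and $H(\alpha)=e^{\Theta(1/\alpha)}$ as $\alpha\to0$ with $P$ fixed.*

**Remarks.** The two exponential bounds have different bases. Recovery is local: we do not exclude distant label sequences with the same truncated signature.

### 6.1 Discussion on Depth

The capacity law is the same for every $L\ge2$. It fails for $L=1$.

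**Proposition 6.2.** *Let $L=1$, $\phi=\tanh$ and $b=(P+1)(4k)^{P+1}$. Then $H(\alpha)\le b/P$, and no list of at least $N^{b/2}$ curricula is decodable.*

A second hidden layer thus changes the horizon from at most polynomial to exponential in $1/\alpha$. In a shallow network, each neuron's update is a function of $P+1$ numbers. In a deep network, each further order of the expansion makes a new round trip through the hidden matrices, which creates new Gaussian directions in which to store the past.

## 7. Conclusions

In the setting studied here, the scalings between NTP and $\mu$P share their limiting outputs but differ greatly in what their weights retain. The exponent $\alpha$ decides how many levels of the signature are readable, and two hidden layers suffice to store those levels completely. This complements the finding that laziness protects predictions: laziness also limits what any later repair can recover.

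The results are asymptotic, and the required width may grow quickly with $k$ and $T$. They do not cover ReLU, discrete steps, an unknown initialization, or $\mu$P with labels of fixed size. The exact base of the exponential horizon remains open.

## Appendix A. Independence of the Memory Directions

Let $\partial_\nu$ denote differentiation along the vector field $G_\nu$. For $I=i_1\cdots i_j$, define
$$v_I=(\partial_{i_1}\cdots\partial_{i_{j-1}}G_{i_j})(\theta_0).$$
Write $n=L-1$, $A_\ell=W^\ell/\sqrt N$, $K^x_{\mu\nu}=x_\mu\cdot x_\nu/D$ and $\langle p,q\rangle=p\cdot q/N$. The backward pass is
$$r^L_\mu=w^L,\qquad g^\ell_\mu=\phi'(h^\ell_\mu)\odot r^\ell_\mu,\qquad r^\ell_\mu=A_\ell^\top g^{\ell+1}_\mu .$$
The blocks of $G_\mu$ are $g^1_\mu x_\mu^\top/\sqrt D$, the matrices $g^{\ell+1}_\mu\phi(h^\ell_\mu)^\top/\sqrt N$, and $\phi(h^L_\mu)$.

### A.1 Expressions and Their Limits

An *expression* is a vector in $\mathbb R^N$ given by a formula independent of $N$. It is built from the atoms $h^1_\mu$ and $w^L$ by:

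- linear combinations and coordinatewise products;
- applying $\phi$ or one of its derivatives to some $h^\ell_\mu$;
- multiplication by a matrix $\Lambda\in\{A_\ell,A_\ell^\top\}$;
- multiplication by a scalar $\langle p,q\rangle$, where $p,q$ are expressions.

Expressions are closed under $\partial_\nu$, by the product and chain rules together with
$$\begin{aligned}
\partial_\nu h^1_\mu&=K^x_{\mu\nu}g^1_\nu,&
\partial_\nu(A_\ell p)&=A_\ell\partial_\nu p+\langle\phi(h^\ell_\nu),p\rangle g^{\ell+1}_\nu,\\
\partial_\nu w^L&=\phi(h^L_\nu),&
\partial_\nu(A_\ell^\top p)&=A_\ell^\top\partial_\nu p+\langle g^{\ell+1}_\nu,p\rangle\phi(h^\ell_\nu).
\end{aligned}\tag{3}$$
So the blocks of $v_I$ are finite sums of terms $px_\mu^\top$, $pq^\top/\sqrt N$ and $p$, with $p,q$ expressions.

**Master Theorem (Yang, 2020).** *For expressions $p_1,\dots,p_r$ without scalar factors and any polynomially bounded $\psi$,*
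$$\frac1N\sum_{i=1}^N\psi(p_{1,i},\dots,p_{r,i})\to\mathbb E\,\psi(Z^{p_1},\dots,Z^{p_r})\quad\text{almost surely.}$$
*The variables $Z^p$ are defined as follows.*

- *The atoms have the joint law of one coordinate, and coordinatewise operations act directly on the $Z^p$.*
- *$Z^{\Lambda p}=\hat Z^{\Lambda p}+\dot Z^{\Lambda p}$.*
- *For each $\Lambda$, the $\hat Z^{\Lambda p}$ are centered and jointly Gaussian, with $\mathbb E\hat Z^{\Lambda p}\hat Z^{\Lambda q}=\mathbb EZ^pZ^q$. The families for different $\Lambda$, including a matrix and its transpose, are independent of each other and of the atoms.*
- *$\dot Z^{\Lambda p}$ is a deterministic linear combination of those $Z^q$ for which $\hat Z^{\Lambda^\top q}$ enters $Z^p$.*

Scalar factors can be pulled out of an expression and replaced by their limits. Hence, for all expressions and every $\delta>0$,
$$\langle p,q\rangle\to\mathbb EZ^pZ^q,\qquad \|p\|_\infty\le N^\delta\ \text{ w.h.p.}\tag{4}$$
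The second statement follows from the convergence of a high moment. In particular, $v_I\cdot v_J/N$ has a deterministic limit.

We also need the following fact.

**(R)** *For $\psi\in\{\phi,\phi'\}$, no nontrivial combination $\sum_\mu c_\mu\psi(w\cdot x_\mu)$ is constant in $w$.*

To see this, fix $\mu$. For each $\nu\ne\mu$, differentiate along a direction orthogonal to $x_\nu$ but not to $x_\mu$. This gives $c_\mu\psi^{(P-1)}\equiv0$. By (A2), $\psi$ is not a polynomial, so $c_\mu=0$.

By (R) and induction over the layers, the $Z^{\phi(h^L_\mu)}$ are linearly independent. The readout block then shows that $K$ is positive definite, for every $L\ge1$.

### A.2 Proof of Theorem 4.2, Part 2

Let $n\ge1$. The *height* $\operatorname{ht}p$ of an expression is its largest number of nested matrix multiplications, ignoring those inside scalar factors. Thus $h^\ell_\mu$, $g^L_\mu$ and $g^1_\mu$ have heights $\ell-1$, $n$ and $2n$.

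Fix a finite collection containing all expressions used below. Let $\mathcal F_t$ be generated by the atoms and by the variables $\hat Z^{\Lambda q}$ of this collection with $\operatorname{ht}q<t$. Let $\mathcal F_{-1}$ be trivial. By induction, $Z^p$ is $\mathcal F_{\operatorname{ht}p}$-measurable.

**Step 1: the term of greatest height.** By (3), $\partial_\nu$ raises height by at most $2n$. In differentiating $\Lambda p$, only the term $\Lambda\partial_\nu p$ can attain this bound. In differentiating $e\odot p$ with $\operatorname{ht}e<\operatorname{ht}p$, only $e\odot\partial_\nu p$ can attain it.

Define
$$J_\mu=A_n\operatorname{diag}\phi'(h^n_\mu)\cdots A_1\operatorname{diag}\phi'(h^1_\mu),\qquad Q_\mu=J_\mu^\top\operatorname{diag}\big(w^L\odot\phi''(h^L_\mu)\big)J_\mu .$$
Then $g^1_\mu=J_\mu^\top\big(w^L\odot\phi'(h^L_\mu)\big)$. The two rules above give
$$\partial_\nu g^1_\mu=K^x_{\mu\nu}Q_\mu g^1_\nu+(\text{terms of height}<4n).$$
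Put
$$b_I=Q_{i_j}\cdots Q_{i_2}g^1_{i_1},\qquad \kappa_I=\prod_{s<j}K^x_{i_si_{s+1}}.$$
By (A1), $\kappa_I\ne0$. Every diagonal factor in $Q_\mu$ has height at most $n<2n$, so induction on $j$ gives
$$\partial_{i_1}\cdots\partial_{i_{j-1}}g^1_{i_j}=\kappa_Ib_I+(\text{terms of height}<2nj).\tag{5}$$

**Step 2: matrix multiplication creates new randomness.** Call a family $(p_a)$ of height-$t$ expressions *new* if no nontrivial combination of the $Z^{p_a}$ is $\mathcal F_{t-1}$-measurable. For such a family,
$$Z^{\Lambda p_a}=\chi_a+(\mathcal F_t\text{-measurable}),\tag{6}$$
where $(\chi_a)$ is a nondegenerate Gaussian vector independent of $\mathcal F_t$.

Indeed, $\dot Z^{\Lambda p_a}$ is $\mathcal F_t$-measurable. The conditional covariance of $(\hat Z^{\Lambda p_a})$ given $\mathcal F_t$ is the Gram matrix of the $Z^{p_a}$ after projecting out certain $Z^q$ with $\operatorname{ht}q<t$. Those $Z^q$ are $\mathcal F_{t-1}$-measurable, so this matrix is positive definite.

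Now let $e_{a\mu}$ have height at most $t$, and suppose that for each $a$ the variables $(Z^{e_{a\mu}})_\mu$ are linearly independent. Then
$$(e_{a\mu}\odot\Lambda p_a)_{a,\mu}\ \text{ is new at height }t+1.\tag{7}$$
To check this, take a combination with coefficients $c_{a\mu}$. By (6), its conditional variance given $\mathcal F_t$ vanishes only if $\sum_\mu c_{a\mu}Z^{e_{a\mu}}=0$ for every $a$. This forces $c=0$. In particular, (7) applies when each $a$ has a single nonzero factor.

**Step 3: the family $(b_I)_{|I|=j}$ is new.** By (R), $(\phi(h^1_\mu))_\mu$ is new. If $(\phi(h^\ell_\mu))_\mu$ is new, then by (6) the vector $(Z^{h^{\ell+1}_\mu})_\mu$ has a positive conditional density on $\mathbb R^P$ given $\mathcal F_{\ell-1}$. Both $\phi$ and $\phi'$ are nonconstant, and $Z^{w^L}\ne0$ almost surely. So newness passes through the forward pass and holds for $(g^L_\mu)_\mu$. By (7), it then holds for $(g^2_\mu)_\mu$.

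Write $b_I=\phi'(h^1_{i_j})\odot A_1^\top q_I$, so that $q_\mu=g^2_\mu$. Suppose that $(q_I)_{|I|=j}$ is new. By (7), so is $(b_I)_{|I|=j}$.

For fixed $i_j$, the limits of $\phi'(h^1_\mu)\odot\phi'(h^1_{i_j})$ are linearly independent in $\mu$. This follows from (R), since $\phi'$ vanishes only on a null set. So (7) also shows that $(\phi'(h^1_\mu)\odot b_I)_{I,\mu}$ is new.

The vectors $q_{I\mu}$ arise from this last family by $2n-1$ matrix multiplications. Each is followed by a single factor with nonzero limit, either $\phi'(h^\ell_\mu)$ or $w^L\odot\phi''(h^L_\mu)$. Repeated use of (7) shows that $(q_{I\mu})$ is new, which completes the induction.

**Step 4: conclusion.** Suppose that $\|\sum c_Iv_I\|^2/N\to0$ with $c\ne0$, and let $j$ be the greatest length with a nonzero coefficient. Apply the $W^0$ block to a vector $x$ with $x\cdot x_\mu\ne0$ for all $\mu$. By (5),
$$\sum_{|I|=j}c_I\kappa_I\,(x\cdot x_{i_j})\,Z^{b_I}$$
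is $\mathcal F_{2nj-1}$-measurable. This contradicts Step 3. ∎

## Appendix B. The Training Dynamics

Here $L\ge1$. We allow complex paths and labels, which will give control of derivatives with respect to the labels. The kernel $K(\theta)$ is extended holomorphically.

**Lemma B.1.** *Fix $R$, $m$ and $\delta>0$. W.h.p., for every absolutely continuous complex path $u$ of length at most $R$, the equation $d\theta=\gamma_0\sum G_\mu(\theta)\,du^\mu$ has a solution. It satisfies (2), and $\|K(\theta)-K(\theta_0)\|=O(\gamma_0N^\delta)$ along the path.*

*Proof.* We may assume $\delta<\alpha$. Fix a large $m'>m$ and put
$$\Theta(z)=\theta_0+\sum_{1\le|I|\le m'}z_Iv_I .$$

**Step 1: coordinatewise control.** Let $V(z)$ be any $h^\ell_\mu$ or $r^\ell_\mu$ evaluated at $\Theta(z)$. We claim that for every $\varepsilon>0$, w.h.p., $V$ is holomorphic on $|z|_\infty\le N^{-\varepsilon}$ and
$$\sup_{|z|_\infty\le N^{-\varepsilon}}\|V(z)-V(0)\|_\infty=o(1).$$

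On any such polydisc, w.h.p., $\|A_\ell\|_{\rm op}=O(1)$, while $w^L$ and $h^1_\mu$ have norm $O(\sqrt N)$. This follows from the standard Gaussian bounds and $\|v_I\|=O(\sqrt N)$.

Argue by induction through the forward pass and then the backward pass. Apply the claim with $\varepsilon/2$ to the earlier vectors. Their preactivations lie in $|\operatorname{Im}|\le s_0/2$, so $V$ is holomorphic with $\|V\|=O(\sqrt N)$ on the polydisc of radius $N^{-\varepsilon/2}$.

By Cauchy's estimates, on the polydisc of radius $N^{-\varepsilon}$ the map $V$ is within $1/N$ of a Taylor polynomial of fixed degree. By the block form of the $v_I$, its Taylor coefficients are expressions. By (4), their sup norms are at most $N^{\varepsilon/2}$. This proves the claim.

**Step 2: the Hessian.** Consider the tube of points $\Theta(z)+e$ with $|z|_\infty\le N^{-\alpha/3}$ and $\|e\|\le1/N$. The perturbation $e$ changes each $h^\ell_\mu$ by $O(1/N)$ and each $r^\ell_\mu$ by $O(N^{-1/2})$. So on the tube all preactivations lie in $|\operatorname{Im}|\le s_0$, and
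$$\|G_\mu\|=O(\sqrt N),\qquad \|r^\ell_\mu\|_\infty=O(N^\delta).$$

We bound the Hessian as in Liu et al. (2020). For a unit direction $a=(a^0,\dots,a^L)$, the first variations $\dot h^\ell$ have norm $O(1)$, and
$$\begin{aligned}
\nabla^2\Psi[a,a]={}&\sum_{\ell=1}^Lr^\ell\cdot\big(\phi''(h^\ell)\odot\dot h^\ell\odot\dot h^\ell\big)\\
&+\frac2{\sqrt N}\sum_{\ell=1}^{L-1}g^{\ell+1}\cdot a^\ell\big(\phi'(h^\ell)\odot\dot h^\ell\big)+2a^L\cdot\big(\phi'(h^L)\odot\dot h^L\big).
\end{aligned}$$
Hence $\|\nabla^2\Psi_\mu\|_{\rm op}=O(N^\delta)$ on the tube.

**Step 3: an approximate solution.** Let $S_t$ be the signature up to time $t$, with $S_t^\emptyset=1$. Define
$$\hat\theta_t(\lambda)=\theta_0+\sum_{1\le|I|\le m'}\lambda^{|I|}S^I_tv_I,\qquad E_\mu(t,\lambda)=G_\mu(\hat\theta_t(\lambda))-\sum_{0\le|J|<m'}\lambda^{|J|}S_t^Jv_{J\mu}.$$
Then $d\hat\theta=\lambda\sum_\mu\big(G_\mu(\hat\theta)-E_\mu\big)\,du^\mu$.

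Since $|S^I_t|\le R^{|I|}$, the function $E_\mu$ is holomorphic and $O(\sqrt N)$ on $|\lambda|\le N^{-\alpha/2}$. It vanishes to order $m'$ at zero. To see this, fix $N$, solve the equation with a small $\lambda$ in place of $\gamma_0$, and iterate
$$F(\theta_t)=F(\theta_0)+\lambda\sum_\nu\int_0^t\partial_\nu F(\theta_s)\,du^\nu_s$$
for $F=\mathrm{id}$ and for $F=G_\mu$. This is the Chen–Fliess expansion.

The Schwarz lemma now gives $\|E_\mu(t,\gamma_0)\|=O(N^{1/2-\alpha m'/2})$. Choose $m'$ so that this is $O(N^{-2}\gamma_0^{m+1})$.

**Step 4: stability.** Put $e=\theta-\hat\theta(\gamma_0)$. While $\|e\|\le1/N$,
$$\|de\|\le O(\gamma_0)\big(N^\delta\|e\|+N^{-2}\gamma_0^{m+1}\big)|du| .$$
Grönwall's inequality gives $\|e\|=O(N^{-2}\gamma_0^{m+1})$, so the solution never leaves the tube. Dropping the levels above $m$ costs $O(\sqrt N\gamma_0^{m+1})$, which proves (2). Finally, $\|dG_\mu\|=O(N^\delta\gamma_0\sqrt N)\,|du|$ gives the kernel bound. ∎

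**Proof of Proposition 4.1.** Allow complex labels of modulus at most 2. The initial outputs are $O_{\mathbb P}(1/(\gamma_0\sqrt N))=o_{\mathbb P}(1)$. Let $\lambda_*>0$ be the least eigenvalue of $K$.

While the residual path has length at most $R$, Lemma B.1 gives $K(\theta)=K+o(1)$. Within a task, $\dot\Delta_{\mathcal B}=-K_{\mathcal{BB}}(\theta)\Delta_{\mathcal B}$, so
$$|\Delta_{\mathcal B}(s)|\le e^{-\lambda_*s/2}|\Delta_{\mathcal B}(0)| .$$
The task therefore adds length at most $2|\Delta_{\mathcal B}(0)|/\lambda_*$, and it moves the outputs by at most $\|K\|+1$ times that length. By induction over the $T$ tasks, the total length is bounded by a constant independent of $R$. Taking $R$ larger than this constant shows that these estimates hold throughout training.

Duhamel's formula, applied task by task, gives $\int|du-d\bar u|=o(1)$ and $\sup|f-\bar f|=o(1)$. Iterated integrals are continuous in total variation, so $S^I\to\bar S^I$. ∎

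For overwriting curricula, the uniform exponential decay also shows that $y\mapsto S^I(y)$ is holomorphic on the polydisc of radius 2. By Cauchy's estimates,
$$S^I\to\bar S^I\ \text{ in }C^1([-1,1]^{PT}),\text{ in probability.}\tag{8}$$

**Proof of Theorem 4.2.** Part 1 follows from Lemma B.1 and the length bound above. Part 2 was proved in Appendix A.

Take $m=k$. Since $(k+1)\alpha\ge1/2$, the remainder in (2) is $O(1)$, which proves the last assertion. Now regress the observed weight change on the $v_I$ with $|I|\le k$. By part 2, the remainder and the noise each perturb the regression coefficients by $O_{\mathbb P}(N^{-1/2})$. Dividing by $\gamma_0^{|I|}$ gives the stated error, uniformly over curricula. ∎

**Proof of Corollary 4.3.** Let $S^{(1)}$ be the first level. By Lemma B.1,
$$f_{\rm end}-f(\theta_0)=\int K(\theta)\,du=K(\theta_0)S^{(1)}+O(\gamma_0N^\delta).$$
In part 1 the two curricula have the same $f_{\rm end}$, so their first levels differ by $O(\gamma_0N^\delta)$. By (2) with $m=1$, their weights differ by $O(N^{1/2-2\alpha+\delta})$. This tends to zero for small $\delta$.

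For part 2, put $a=K^{-1}y$ and $a'=K^{-1}y'$. The three pieces of $\bar u$ have increments $(a,\,a'-a,\,-a')$ in one curriculum and $(a',\,a-a',\,-a)$ in the other. Each piece is linear in its increment, so the second-level contributions from within the pieces have the same sum. The contributions from pairs of pieces differ by $a\otimes a'-a'\otimes a\ne0$. Since $k\ge2$, Theorem 4.2 and Proposition 4.1 give a consistent test. ∎

## Appendix C. Signatures of Overwriting Curricula

Let $\mathfrak g$ be the free Lie algebra on $\mathbb R^P$, truncated above level $k$. We use the following classical facts (Chen, 1957; Reutenauer, 1993).

- Level $j$ of $\mathfrak g$ has dimension $M_j(P)$, and $\sum_{i\mid j}iM_i(P)=P^j$.
- Truncated signatures lie in the group $\exp\mathfrak g$, and concatenation of paths corresponds to the group product.
- (Lazard elimination.) In the free Lie algebra on $e_1,\dots,e_P$, the ideal generated by $e_2,\dots,e_P$ is freely generated by the elements $\operatorname{ad}_{e_1}^ie_\mu$ with $i\ge0$ and $\mu\ne1$.

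In the kernel dynamics, task $t$ traces the path $s\mapsto(\mathrm{Id}-e^{-Ks})\xi_t$, where $\xi_t=K^{-1}(y_t-y_{t-1})$ and $y_0=0$. The map $y\mapsto\xi$ is a linear bijection. Let $\pi(\xi_t)$ be the truncated signature of this piece. The limiting signature is the polynomial map
$$F_T(\xi_1,\dots,\xi_T)=\pi(\xi_1)\cdots\pi(\xi_T).$$
Let $\rho_T$ be its maximal rank, with $\rho_0=0$. This rank is attained outside a null set.

**Lemma C.1.**

1. *$\rho_T\ge\min\{T,d_k(P)\}$.*
2. *If $P(T-1)<d_{\lfloor k/2\rfloor}(2)$, then $\rho_T=PT$.*

*Proof.* Choose an open set on which $F_{T-1}$ has rank $\rho_{T-1}$ and whose image is a submanifold $\mathcal Z$. For $z\in\mathcal Z$, put $\mathfrak t_z=z^{-1}T_z\mathcal Z\subseteq\mathfrak g$. Define
$$\omega_\xi(c)=\big(D\pi(\xi)c\big)\pi(\xi)^{-1},\qquad \mathcal V_\xi=\omega_\xi(\mathbb R^P).$$
The first level of $\omega_\xi(c)$ is $c$, so $\dim\mathcal V_\xi=P$. Also $\mathcal V_0=\mathbb R^P$. Differentiating the product $z\pi(\xi)$ gives
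$$\dim(\mathfrak t_z+\mathcal V_\xi)\le\rho_T\qquad\text{for all }z\in\mathcal Z\text{ and all }\xi.\tag{9}$$

*Part 1.* By (9), $\rho_T\ge\rho_{T-1}$. If equality holds, then $\mathbb R^P\subseteq\mathfrak t_z$ for all $z$. The left-invariant fields of level one are then tangent to $\mathcal Z$, and so are all their brackets. Hence $\rho_{T-1}=d_k(P)$. The rank therefore increases strictly until it is full.

*Part 2.* Put $q=\lfloor k/2\rfloor$, and assume $q\ge1$, since otherwise the hypothesis is empty. We show that
$$\rho_T<\rho_{T-1}+P\quad\Longrightarrow\quad\rho_{T-1}\ge d_q(2).\tag{10}$$
As $\rho_{t-1}\le P(t-1)$, applying (10) at each $t\le T$ proves the claim.

Assume the left side of (10). We may also assume $\rho_{T-1}<d_k(P)$. Let $e_\mu$ be an eigenbasis of $K$ with eigenvalues $\lambda_\mu$. By the argument in part 1, after relabelling and shrinking $\mathcal Z$, we have $e_1\notin\mathfrak t_z$ for all $z$. By (9), $\mathfrak t_z\cap\mathcal V_\xi\ne0$ for every $\xi$.

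We use $\xi=se_1$ with $s\in\{0,1\}$. Varying the equation $dS=S\,du$ gives $(\delta S)S^{-1}=\int\operatorname{Ad}(S_\tau)\,d(\delta u_\tau)$. Therefore $\omega_{se_1}(e_1)=e_1$ and, for $\mu\ne1$,
$$\omega_{se_1}(e_\mu)=e_\mu+\sum_{i\ge1}m_{\mu i}s^i\operatorname{ad}_{e_1}^ie_\mu,\qquad m_{\mu i}=\frac1{i!}\int_0^\infty(1-e^{-\lambda_1\tau})^i\lambda_\mu e^{-\lambda_\mu\tau}\,d\tau>0 .$$
Shrink $\mathcal Z$ until both intersections have constant dimension. Choose smooth nonvanishing sections $X_s(z)\in\mathfrak t_z\cap\mathcal V_{se_1}$.

Let the *weight* of a Lie monomial be its number of letters other than $e_1$. Then $X_s=a_se_1+Y_s$, where $Y_s$ has weight one. Moreover $Y_s\ne0$, because $e_1\notin\mathfrak t_z$.

The bracket of two fields $zX(z)$ and $zX'(z)$ on $\mathcal Z$ is
$$z\big([X,X']+D_{zX}X'-D_{zX'}X\big),$$
and the derivative terms do not raise weight. So an iterated bracket of $j$ of the fields $zX_0,zX_1$ gives an element of $\mathfrak t_z$ of weight at most $j$. Its weight-$j$ part is the same bracket of $Y_0(z)$ and $Y_1(z)$.

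Take a basis of Lie monomials in two letters, of lengths at most $q$. We claim that their values at $(Y_0,Y_1)$ are linearly independent. Apply the homomorphism that fixes the Lazard generators with $i\le1$ and kills the others. It respects levels, so it passes to the truncation. It fixes $Y_0$, which has level one, and it sends $Y_1$ to
$$\sum_{\mu\ne1}c_\mu\big(e_\mu+m_{\mu1}[e_1,e_\mu]\big),\qquad c\ne0 .$$
These two images are linearly independent combinations of free generators, so they generate a free Lie algebra. Brackets of at most $q$ of them have level at most $2q\le k$, so the truncation does not affect them. This proves the claim.

By triangularity in the weight, $\mathfrak t_z$ contains $d_q(2)$ linearly independent elements. This proves (10). ∎

## Appendix D. Proofs of the Memory Laws

Let $z_N\in\mathfrak g$ be the logarithm of the signature truncated at level $k$, and let $\bar z$ be its limit. Let $\mathsf D$ multiply level $j$ by $\gamma_0^j$, so that $\mathsf DS=\exp(\mathsf Dz_N)$.

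Write $\mathbb P_\theta$ for the law of $\theta+\sigma\zeta$. The Cauchy–Schwarz inequality gives, for any event $E$,
$$\mathbb P_\theta(E)\le e^{\|\theta-\theta'\|^2/(2\sigma^2)}\,\mathbb P_{\theta'}(E)^{1/2}.\tag{11}$$

**Proof of Theorem 5.1, part 1.** Condition on a $\theta_0$ for which the estimates above hold. The vectors $z_N$ are uniformly bounded. Round $\mathsf Dz_N$ to a grid of mesh $N^{-1/2}$ in $\mathfrak g$. The number of grid points needed is
$$\prod_{j\le k}O\big(\sqrt N\gamma_0^j\big)^{M_j(P)}=O\big(N^{C(\alpha)}\big).$$
The exponential is Lipschitz on bounded sets, and $\|v_I\|=O(\sqrt N)$. By (2), all possible final weights therefore lie within distance $O(1)$ of a set $\mathcal N$ of this size.

Let the list have $\mathcal L$ members. Let $E_i$ be the event that the observer answers $i$, and let $c(i)\in\mathcal N$ be a nearest point to the $i$-th final weights $\theta_i$. The events $E_i$ are disjoint. By (11) and Jensen's inequality,
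$$\frac1{\mathcal L}\sum_i\mathbb P_{\theta_i}(E_i)\le O(1)\Big(\frac1{\mathcal L}\sum_i\mathbb P_{c(i)}(E_i)\Big)^{1/2}\le O(1)\Big(\frac{|\mathcal N|}{\mathcal L}\Big)^{1/2}.\tag{12}$$
This tends to zero. ∎

**Proof of Theorem 5.1, part 2.** By Lemma C.1, the differential of $\bar z$ is onto at almost every $y$. At such a point, append $PT-d_k(P)$ label coordinates to $\bar z$ to obtain a map with invertible differential. On a small ball this differential is nearly constant.

By (8), the same holds w.h.p. with $z_N$ in place of $\bar z$. The completed map is then injective on the ball, with Jacobian bounded below. So $z_N$ sends Lebesgue measure on the ball to a measure whose density is bounded independently of $N$.

Fix $\eta>0$, and choose a finite union $\mathcal Y$ of such balls with probability at least $1-\eta$. By Theorem 4.2 and the fact that the truncated logarithm is a polynomial, the observer can estimate $\mathsf Dz_N$ with error $O_{\mathbb P}(N^{-1/2})$. It outputs a list member in $\mathcal Y$ whose value of $\mathsf Dz_N$ lies within $N^{-1/2}\log N$ of this estimate.

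The true member qualifies with probability at least $1-\eta-o(1)$. Each other member is independent of the estimate. By the density bound, it qualifies with probability at most
$$O(1)\prod_{j\le k}\big(N^{-1/2}\gamma_0^{-j}\log N\big)^{M_j(P)}=O\big(N^{-C(\alpha)}(\log N)^{d_k(P)}\big).$$
A union bound gives total error at most $\eta+o(1)$. Letting $\eta\to0$ slowly completes the proof. ∎

**Proof of Theorem 6.1.** Witt's identity gives $d_j(2)\ge2^j/j$ and $d_k(P)\le2P^k$. In particular, $d_{\lfloor k/2\rfloor}(2)\ge2^{k/2}/k$ for $k\ge2$.

Suppose that $T\le\lceil2^{k/2}/(Pk)\rceil$. For $k\ge2$, Lemma C.1 gives $\rho_T=PT$. For $k=1$ we have $T=1$ and $\rho_1=P$. So almost every $y$ is the centre of a closed ball on which the truncated signature $\bar S$ is injective.

By Theorem 4.2 and Proposition 4.1, the observer estimates $\bar S$ consistently, uniformly on this ball. Let $\hat y$ be a point of the ball whose signature is nearest to the estimate. By compactness, $\hat y$ is uniformly consistent.

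Now suppose that $PT>d_k(P)$. Every open set $O$ contains a sphere of some radius $r>0$ and dimension $PT-1\ge d_k(P)$. By the Borsuk–Ulam theorem, the continuous map $z_N$ takes the same value at two antipodal points of this sphere. Their final weights lie within distance $O(1)$, by Theorem 4.2.

The events that $\hat y$ lies within $r/2$ of one or the other point are disjoint. By (11), they cannot both have probability tending to one under their respective laws. So no curriculum is locally recoverable. ∎

**Proof of Proposition 6.2.** For one neuron, let $w$ be its readout weight and put $t_\mu=\tanh h^1_\mu$. Then
$$\partial_\nu w=t_\nu,\qquad \partial_\nu t_\mu=K^x_{\mu\nu}\,w\,(1-t_\mu^2)(1-t_\nu^2).$$
So $\partial_\nu$ raises the degree of a polynomial in $(w,t_1,\dots,t_P)$ by at most four. This neuron's part of $G_\mu$ consists of $t_\mu$ and $w(1-t_\mu^2)x_\mu/\sqrt D$.

Each $v_I$ with $|I|\le k$ is therefore specified by $P+1$ polynomials of degree less than $4k$ in $P+1$ variables, the same for every neuron. These vectors span a space of dimension at most $b$. By Lemma B.1, every weight change lies within $O(1)$ of that space and has norm $O(N^{1/2-\alpha})$.

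Hence $O(N^{b(1/2-\alpha)})$ points approximate all final weights to within $O(1)$, and (12) excludes lists of size $N^{b/2}$. If $PT>b$, apply the Borsuk–Ulam argument above to the projection of the weight change onto this space. This gives $H(\alpha)\le b/P$. ∎
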